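\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\newcommand{\QED}{\hfill$\blacksquare$\bigskip}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Ass}{Assumption}

\begin{document}

\title{\textbf{When to Sacrifice a Stock: Singular Control of Many Resources with a Common Tipping Point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manager extracts from $N$ stocks that have the same diffusion dynamics, are driven by independent noises, and share one unknown tipping point, which is revealed when the first stock tips. Building on the one-stock model of D\'ecamps, Gensbittel, Mariotti, and Villeneuve, we compute the limit as $N\to\infty$ of the total loss from not knowing the tipping point in advance. We assume that the prior has a bounded density, bounded away from zero near the origin, and that the stocks start above its support, with positive fractions of them near the lowest and the highest initial levels. The limit is finite: it is the expected cost of tipping a single stock from an explicit level. It is attained by waiting until some stock reaches the lowest threshold at which an informed manager might extract, and then running down the smallest stock. When all stocks start below this threshold, with positive fractions exactly at the two extreme levels, we also obtain the rate of convergence and a phase transition. On one side of an explicit boundary, the total loss vanishes without any sacrifice. On the other, never extracting below the threshold costs a positive power of $N$.
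\end{abstract}

\section{Introduction}

Ecosystems exposed to a tipping point seldom come alone. An agency may oversee many similar lakes, pastures, or fish populations, each subject to its own shocks but all likely to break down at the same critical level. The collapse of one of them then tells the agency how to manage the others. Should it provoke such a collapse and, if so, when?

We study this question in the model of D\'ecamps, Gensbittel, Mariotti, and Villeneuve \cite{DGMV}. There, a decision maker (dm) extracts from a diffusive stock until it falls to an unknown level $Y\geq0$, and then receives a downgraded continuation value $U$. A dm who knew that $Y=y$ would extract everything above a threshold $\eta(y)$, increasing in $y$, and would obtain a value $V^y$. He would never extract below $x^0:=\eta(0)$, whatever $y$ is. The optimal and $\varepsilon$-optimal policies that \cite{DGMV} construct for the uninformed dm do not do so either. We call such policies \textit{cautious}.

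Suppose now that $N$ independent stocks share the same $Y$. The dm can find $Y$ almost instantly by running one stock down until it tips. If this stock stands at $x$ and $Y=y<x$, the sacrifice costs
\begin{align*}
G_y(x):=V^y(x)-U(y)-(x-y).
\end{align*}
Set $G_y(x):=0$ for $x\leq y$, and let $\Phi(x)$ be the expectation of $G_Y(x)$. Waiting has a benefit, because noise spreads the stocks out and the lowest one becomes cheaper to sacrifice. It also has a cost, because the highest stocks reach levels at which the right decision depends on $Y$. We measure the outcome by the \textit{regret} $R_N$, the difference between the informed and the uninformed values, summed over all $N$ stocks.

Our first result identifies the limit of $R_N$. We keep the assumptions of \cite{DGMV} that govern the informed problem. We require that $Y$ have a bounded density, bounded away from zero near $0$, and that the initial levels lie in an interval $[x_-,x_+]$ above the support of $Y$, with a positive fraction of them near each end. Measure distances in the scale $\int\dd x/\sigma(x)$, where $\sigma$ is the volatility. Let $z$ be the level that is as far below $x_-$ as $x^0$ is above $x_+$, truncated to $[0,x_-]$. Then
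\begin{align*}
\lim_{N\to\infty}R_N=\Phi(z).
\end{align*}
The limit is attained by a rule that makes no use of the density of $Y$: \textit{do nothing until the largest stock reaches $x^0$, then sacrifice the smallest one}. Moreover, for every possible $y>0$, any sequence of policies whose regret grows more slowly than all powers of $N$ asymptotically loses at least $G_y(z)$ when $Y=y$.

Our second result gives rates, both for $R_N$ and for the best cautious policy, when $x_+<x^0$ and positive fractions of the stocks start exactly at $x_-$ and $x_+$. For cautious policies it also covers $x_+>x^0$. The table shows what the two results say when $\sigma$ is constant and all stocks start at the same level $x$. Here $\kappa:=1-(x^0-x)^2/x^2$ and $\rho_N:=N^\kappa(\log N)^{-4-\kappa/2}$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
initial level & $z$ & optimal regret & best cautious regret\\ \hline
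$x\leq x^0/2$ & $0$ & $\asymp\rho_N\to0$ & $\asymp\rho_N\to0$\\
$x^0/2<x<x^0$ & $2x-x^0$ & $\Phi(z)-\frac32(x^0-x)\Phi'(z)\frac{\log\log N}{\log N}+O\big(\frac1{\log N}\big)$ & $\asymp\rho_N\to\infty$\\
$x>x^0$ & $x$ & $\Phi(z)+o(1)$ & $\asymp N/\log N$
\end{tabular}
\end{center}
In the first row, noise reveals the tipping point before it is needed. In the other two, caution, which costs nothing with one stock in the setting of \cite{DGMV}, has an unbounded cost.

The main difficulty lies in the lower bounds, which must hold for all $N$-dimensional singular controls. Because $G_y$ is concave above $y$, pushing a stock down is cheaper when it is high. A dm who could foresee which stock will fall the most would therefore push it early and pay less than $G_y(z)$. Thus no pathwise argument can give the right constant. Lemma \ref{discovery} uses a martingale argument to show that, over short horizons, nonanticipating controls gain almost nothing in this way.

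\paragraph{Related Literature}

The closest work is \cite{DGMV}, which solves the case $N=1$ under additional conditions of concavity of the drift and monotonicity of the reverse hazard rate of $Y$. We do not need these two conditions. We take from that paper the model, the solution of the informed problem, which rests on Shreve, Lehoczky, and Gaver \cite{SLG}, and the idea of locating $Y$ by very fast extraction, which is used there only above $x^0$. Ferrari and Rodosthenous \cite{FR} and Dai, Guan, Liang, and Luo \cite{DGLL} study other singular control problems for one diffusion and its running minimum. We know of no earlier analysis of several controlled diffusions with a common unknown threshold.

Unknown thresholds with deterministic dynamics go back to Kemp \cite{Kemp}; see also Tsur and Zemel \cite{TZ}. Groeneveld, Springborn, and Costello \cite{GSC} study repeated experiments on one system whose damage can be reversed. Diekert \cite{Diekert} and Chen \cite{Chen} consider games of experimentation on a common threshold, and Bonatti and H\"orner \cite{BH} a game in which players learn from each other's breakdowns. The case for deliberate experiments on managed ecosystems is made by Walters and Holling \cite{WH}. The effect we isolate is due to the diffusive spreading of the stocks, which is not part of these analyses.

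The form of our lower bound, valid for every parameter value and all policies with subpolynomial regret, is borrowed from Lai and Robbins \cite{LR}, although the proof is unrelated. It is known that the fastest of $N$ diffusions covers an intrinsic distance $\ell$ in a time close to $\ell^2/(2\log N)$; see Weiss, Shuler, and Lindenberg \cite{WSL} and Lawley \cite{Lawley}. Finally, Tang and Tsai \cite{TT} prove that acting on the lowest of many Brownian particles is asymptotically optimal in a problem with a known absorbing level, where the aim is to rescue that particle.

\vskip 3mm

Section 2 sets up the problem. Section 3 bounds the costs of discovering the tipping point and of postponing its discovery. Section 4 contains the main results, and Section 5 discusses their scope.

\section{Problem Formulation}

\paragraph{Stocks and Controls}

Let $B^1,\dots,B^N$ be the coordinates of a standard Brownian motion with respect to a filtration satisfying the usual conditions. This filtration may be larger than the natural one, so randomization is allowed. A control is a vector $L=(L^1,\dots,L^N)$ of adapted, nondecreasing, right-continuous processes with $L^i_{0-}=0$. Stock $i$ evolves as
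\begin{align*}
\dd X^i_t=\mu(X^i_t)\,\dd t+\sigma(X^i_t)\,\dd B^i_t-\dd L^i_t,\qquad X^i_{0-}=x_i>0,
\end{align*}
and no jump may take it below $0$. Let
\begin{align*}
T_y:=\inf\Big\{t\geq0:\min_{i\leq N}X^i_t\leq y\Big\},\qquad y\geq0.
\end{align*}
Nothing that happens after $T_0$ will matter. The discount rate is $r>0$, a tipped stock of size $x$ is worth $U(x)\geq0$, and $\CL g:=\mu g'+\frac12\sigma^2g''$. Our first assumption collects Assumptions 1, 3, and 4 of \cite{DGMV}.

\begin{Ass}\label{A1}
On an interval $(\alpha,\infty)$ with $\alpha<0$, whose endpoints are natural boundaries, $\mu$ and $\sigma>0$ are Lipschitz and have Lipschitz derivatives. Moreover, $\mu(0)>rU(0)$ and $\sup_{x\geq0}\mu'(x)<r$. The function $U$ is $\CC^2$ and concave, and there is $u^*\geq0$ such that $U'=1$ on $[u^*,\infty)$ and $(\CL-r)U>0$ on $[0,u^*)$.
\end{Ass}

In particular, $U'\geq1$. The simplest example has constant $\mu>0$ and $\sigma>0$, and $U(x)=x$.

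\paragraph{The Tipping Point and the Initial Levels}

The tipping point $Y$ is independent of the filtration. We consider the first $N$ terms of a fixed sequence $(x_i)_{i\geq1}$ of initial levels. A set of indices is called a \textit{positive fraction} if it has positive lower density.

\begin{Ass}\label{A2}
$Y$ takes values in $[0,\overline y]$ and has a bounded density $f$, which is bounded away from zero on a right neighborhood of $0$.
\end{Ass}

\begin{Ass}\label{A3}
All $x_i$ lie in $[x_-,x_+]$, where $\overline y\leq x_-\leq x_+<\infty$. For each $\delta>0$, a positive fraction of them lie below $x_-+\delta$, and a positive fraction above $x_+-\delta$.
\end{Ass}

Assumption \ref{A3} holds if all stocks start at the same level $x\geq\overline y$. It also holds almost surely if the $x_i$ are independent draws from a law with compact support in $[\overline y,\infty)$. Assumptions \ref{A1}--\ref{A3} are in force in all that follows.

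\paragraph{The Informed Benchmark}

Let $V^y(x)$, $x\geq y$, be the value of one stock when the dm knows that $Y=y$, cannot extract below $y$, and receives $U(y)$ on reaching it. We use the following facts from \cite[Lemma 2 and Proposition 2]{DGMV}.
\begin{itemize}
\item There is $\overline x>0$ such that $\overline x\geq u^*$, $(\CL-r)U>0$ on $[0,\overline x)$, and $\mu\leq rU$ on $[\overline x,\infty)$. For $y\geq\overline x$, $V^y(x)=U(y)+x-y$.
\item There is a strictly increasing $\CC^1$ function $\eta$ on $[0,\overline x]$, with $\eta(\overline x)=\overline x$ and $\eta(y)>y$ for $y<\overline x$, that has the following property. For $y<\overline x$, the function $V^y$ is concave and $\CC^2$ on $[y,\infty)$, $V^y(y)=U(y)$, $(\CL-r)V^y=0$ on $[y,\eta(y)]$, and $V^y(x)=x-\eta(y)+\mu(\eta(y))/r$ for $x\geq\eta(y)$.
\end{itemize}
We set $x^0:=\eta(0)$, $\eta(y):=y$ for $y>\overline x$, and $V^y(x):=U(x)$ for $x<y$.

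\paragraph{The $N$-Stock Problem}

The dm uses a control $L$ until the first stock tips, at time $T_Y$. He then learns $Y$ and manages the remaining stocks optimally. His payoff when $Y=y\in[0,\overline y)$ is
\begin{align*}
J_N(y;L):=\sum_{i=1}^N\EE\bigg[\int_{[0,T_y]}\ee^{-rs}\,\dd L^i_s+\ee^{-rT_y}V^y(X^i_{T_y})\ind_{T_y<\infty}\bigg].
\end{align*}
For $N=1$, maximizing $\int J_1(y;L)f(y)\,\dd y$ is the problem of \cite{DGMV}. We define the regrets
\begin{align*}
R_N(y;L):=\sum_{i=1}^NV^y(x_i)-J_N(y;L),\quad R_N(L):=\int_0^{\overline y}R_N(y;L)f(y)\,\dd y,\quad R_N:=\inf_LR_N(L).
\end{align*}
If $L$ is continuous, the dm reads $Y$ off the level of the tipped stock. If a jump carries a stock across $Y$, our formulation may credit him with more information than he has. This does not affect the results: our upper bounds use continuous controls only, and withholding information can only increase the regret.

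\section{The Costs of Ignorance}

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the data in Assumptions \ref{A1}--\ref{A3}. In particular, they never depend on $N$ or on the control. We write $g\asymp g'$ if $cg\leq g'\leq Cg$.

\subsection{A Decomposition of the Regret}

Recall $G_y$ from the Introduction, and let $\Phi(x):=\int G_y(x)f(y)\,\dd y$. For $x\geq y$, let $q_y(x):=(r-\CL)V^y(x)$. The following estimates are proved in the Appendix.

\begin{lemma}\label{basic}
The following statements hold.
\begin{itemize}
\item[(i)] On $[y,\infty)$, the functions $G_y'\geq0$ and $G_y''$ are bounded and Lipschitz, uniformly in $y$, and they vanish on $[\eta(y),\infty)$. Moreover, $0\leq q_y(x)\leq C(1+x)$.
\item[(ii)] For $y<\overline x$ and $x\geq y$, we have $G_y'(x)\geq c\,[(\eta(y)-x)^+]^2$ and $q_y(x)\asymp(x-\eta(y))^+$.
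\item[(iii)] For $y\in[0,\overline x]$, we have $\eta(y)-x^0\asymp y$.
\end{itemize}
\end{lemma}

It follows that $\Phi$ is bounded, nondecreasing, and positive on $(0,\infty)$. Its derivative $\Phi'(x)=\int_0^xG_y'(x)f(y)\,\dd y$ is Lipschitz, and is positive on $(0,x^0)$.

For $t\leq T_y$, and with $L^{i,c}$ the continuous part of $L^i$, define
\begin{align*}
P^{i,y}_t:=\int_0^tG_y'(X^i_s)\,\dd L^{i,c}_s+\sum_{0\leq s\leq t}\big[G_y(X^i_{s-})-G_y(X^i_s)\big],\qquad Q^{i,y}_t:=\int_0^tq_y(X^i_s)\,\dd s.
\end{align*}
Both processes are nondecreasing. The first is the loss from extracting below $\eta(y)$, and the second is the loss from failing to extract above $\eta(y)$.

\begin{lemma}\label{decomp}
For every control $L$ and every $y\in[0,\overline y)$,
\begin{align*}
R_N(y;L)\geq\sum_{i=1}^N\EE\bigg[\int_{[0,T_y]}\ee^{-rs}\,\dd\big(P^{i,y}_s+Q^{i,y}_s\big)\bigg],
\end{align*}
with equality if $L$ has no jumps.
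\end{lemma}

\Proof Up to $T_0$, the control only pushes a nonnegative process down. The usual Gronwall estimates therefore apply, uniformly in $N$, $i$, and $L$:
\begin{align}\label{moments}
\EE\Big[\sup_{s\leq t\wedge T_0}(X^i_s)^4\Big]\leq C(t),\qquad\EE\big[X^i_{t\wedge T_0}\big]\leq C(1+t)\,\ee^{r't},
\end{align}
where $r'\in(0,r)$ is an upper bound for $\mu'$ on $[0,\infty)$. Let $\tau:=t\wedge T_y$. It\^o's formula on $[0,\tau)$, to which we add the jump at $\tau$, gives
\begin{align*}
V^y(x_i)=\EE\bigg[\ee^{-r\tau}V^y(X^i_\tau)&+\int_0^\tau\ee^{-rs}\big\{q_y(X^i_s)\,\dd s+[1+G_y'(X^i_s)]\,\dd L^{i,c}_s\big\}\\
&+\sum_{s\leq\tau}\ee^{-rs}\big[V^y(X^i_{s-})-V^y(X^i_s)\big]\bigg].
\end{align*}
As $U'\geq1$, we have $V^y(X^i_{s-})-V^y(X^i_s)\geq\Delta L^i_s+G_y(X^i_{s-})-G_y(X^i_s)$. By \eqref{moments}, $\ee^{-rt}\,\EE[V^y(X^i_t)\ind_{t<T_y}]\to0$ as $t\to\infty$. The other terms converge monotonically, and it remains to sum over $i$. \QED

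\subsection{A Change of Scale}

Let $S(x):=\int_0^x\dd u/\sigma(u)$ be the Lamperti transform. Set $Z^i:=S(X^i)$, $\zeta_i:=S(x_i)$, and $\zeta^0:=S(x^0)$. Our results are expressed in terms of
\begin{align}\label{adz}
a:=S(x^0)-S(x_+),\qquad d:=S(x_-),\qquad z:=S^{-1}\big((d-a^+)^+\big).
\end{align}
Thus $a$ is the distance from the highest stocks up to $x^0$, and $d$ is the distance from the lowest stocks down to $0$. Let $\Gamma_y:=G_y\circ S^{-1}$ and $\Psi:=\Phi\circ S^{-1}$, both extended by $0$ to $(-\infty,0)$. These functions are nondecreasing, bounded, and Lipschitz, uniformly in $y$.

Up to $T_0$, we have $\dd Z^i_t=\beta(Z^i_t)\,\dd t+\dd B^i_t-\dd A^i_t$, where $\beta:=(\mu/\sigma-\sigma'/2)\circ S^{-1}$ and
\begin{align*}
A^i_t:=\int_0^t\frac{\dd L^{i,c}_s}{\sigma(X^i_s)}+\sum_{s\leq t}(Z^i_{s-}-Z^i_s).
\end{align*}
Let $m:=S(x_+\vee x^0)$ and $K:=1+\max_{[0,4m]}|\beta|$. For every control,
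\begin{align}\label{upper}
Z^i_t\leq\zeta_i+B^i_t+Kt\quad\text{as long as $t\leq T_0$ and $Z^i$ has not exceeded $4m$.}
\end{align}
For a bound in the other direction, we need the amount extracted below a level $u$ and the drawdown of the noise:
\begin{align*}
A^{i,u}_t:=\int_0^t\ind_{Z^i_s<u}\,\dd A^{i,c}_s+\sum_{s\leq t}(Z^i_{s-}\wedge u-Z^i_s\wedge u),\qquad D^i_t:=\max_{s\leq t}B^i_s-B^i_t.
\end{align*}

\begin{lemma}\label{path}
For every control, every $u\in(0,4m]$, and every finite $t\leq T_0$,
\begin{align*}
Z^i_t+A^{i,u}_t+Kt\geq\min\{\zeta_i+B^i_t,\;u-D^i_t\}.
\end{align*}
If $u\leq d$, the right-hand side equals $u-D^i_t$.
\end{lemma}

\Proof We may assume that $Z^i_t<u$. If $Z^i_{s-}<u$ for all $s\in[0,t]$, then $A^i_t=A^{i,u}_t$ and the left-hand side is at least $\zeta_i+B^i_t$. Otherwise, let $g:=\sup\{s\leq t:Z^i_{s-}\geq u\}$. Then $Z^i_{g-}\geq u\geq Z^i_g$, so that $Z^i_g+\Delta A^{i,u}_g=u$. On $(g,t]$, we have $Z^i<u$ and $\dd A^i=\dd A^{i,u}$. The left-hand side is thus at least $u+B^i_t-B^i_g\geq u-D^i_t$. The last claim holds because $\zeta_i\geq d$ and $B^i_t\geq-D^i_t$. \QED

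\paragraph{Gaussian Estimates}

Let $p(\ell,t):=\PP[\max_{s\leq t}B^1_s\geq\ell]$, which equals $2\,\PP[B^1_t\geq\ell]$ for $\ell\geq0$. For $t\leq1$ and $\ell$ in a compact subset of $(0,\infty)$, we have $p(\ell,t)\asymp\sqrt t\,\ee^{-\ell^2/2t}$. Hence, as $t\to0$, changing $\ell$ by $O(t)$ and $t$ by $O(t^2)$ only changes $p$ by a bounded factor. With
\begin{align*}
h:=\frac1{\log N},\qquad\lambda:=\log\log N,\qquad\Lambda:=\log N-\frac\lambda2,
\end{align*}
we obtain, for such $\ell$ and for $t\asymp h$,
\begin{align}\label{gauss}
Np(\ell,t)\asymp\exp\Big(\Lambda-\frac{\ell^2}{2t}\Big).
\end{align}
The upper bound only requires $\ell$ to be bounded away from $0$. By L\'evy's theorem, $D^i$ has the law of $|B^i|$, so that
\begin{align}\label{levy}
\PP\Big[\max_{s\leq t}D^i_s\geq\ell\Big]\leq2p(\ell,t).
\end{align}
Let $D^*_t:=\max_{i\leq N}\max_{s\leq t}D^i_s$. For fixed $\ell\geq0$ and $t=\ell^2h/2$, \eqref{gauss}--\eqref{levy} and Assumption \ref{A3} yield
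\begin{align}\label{fronts}
D^*_t\leq\ell+o_\PP(1),\qquad\max_{i\leq N}\max_{s\leq t}B^i_s\leq\ell+o_\PP(1),\qquad\min_{i\leq N}\,(\zeta_i+B^i_t)\leq d-\ell+o_\PP(1),
\end{align}
where $o_\PP(1)$ tends to $0$ in probability as $N\to\infty$.

\subsection{The Cost of Discovery and the Cost of Delay}

The next lemma says that, to discover the tipping point quickly, the dm must essentially pay for sacrificing a stock from the lowest level that noise alone could have produced.

\begin{lemma}\label{discovery}
Let $0<u'<u\leq d$, and let $y\in[0,\overline y)$ satisfy $S(\eta(y))>u$. There is a constant $C$, depending on $u$, $u'$, and $y$, such that, for all $N$, all controls $L$, and all $t\leq1$,
\begin{align*}
\EE\Big[\Gamma_y\big(u'\wedge(u-Kt-D^*_{T_y})\big)\ind_{T_y\leq t}\Big]\leq(1+Ct)\,R_N(y;L).
\end{align*}
If $u<\zeta^0$, then $C$ can be chosen independently of $y$.
\end{lemma}

\Proof The left-hand side vanishes unless $S(y)<u'$, which we assume; in particular, $y<\overline x$. Take a smooth $\chi:\RR\to[0,1]$ equal to $1$ on $(-\infty,u']$ and to $0$ on $[u,\infty)$, and let
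\begin{align*}
H(\zeta):=\int_{S(y)}^{\zeta\vee S(y)}\chi(v)\,\Gamma_y'(v)\,\dd v.
\end{align*}
Then $H$ is nondecreasing, equals $\Gamma_y$ on $(-\infty,u']$, and is constant on $[u,\infty)$. By Lemma \ref{basic}(i), $H'$ and $H''$ are bounded and Lipschitz on $[S(y),\infty)$, uniformly in $y$.

Fix a stock and omit its index. Let $\tau:=t\wedge T_y$ and $\tilde Z:=Z+A^u$, so that
\begin{align*}
\dd\tilde Z_s=\beta(Z_s)\,\dd s+\dd B_s-\dd(A_s-A^u_s).
\end{align*}
The last term only moves $\tilde Z$ within $[u,\infty)$, where $H$ is constant. It\^o's formula on $[0,\tau)$, together with the jump at $\tau$, thus gives
\begin{align*}
H(\tilde Z_\tau)-H(Z_\tau)&=\int_0^\tau\Big\{\beta(Z_s)\big[H'(\tilde Z_s)-H'(Z_s)\big]+\tfrac12\big[H''(\tilde Z_s)-H''(Z_s)\big]\Big\}\,\dd s\\
&\quad+\int_0^\tau\big[H'(\tilde Z_s)-H'(Z_s)\big]\,\dd B_s\\
&\quad+\int_0^\tau H'(Z_s)\,\dd A^c_s+\sum_{s\leq\tau}\big[H(Z_{s-})-H(Z_s)\big].
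\end{align*}
The stochastic integral has mean zero. The last line is at most $P^y_\tau$, because $H'\leq\Gamma_y'$. The integrand in the first line vanishes if $Z_s\geq u$ and is at most $CA^u_s$ otherwise. By Lemma \ref{basic}(ii), $\Gamma_y'$ is bounded away from zero on $[S(y),u]$, uniformly in $y$ if $u<\zeta^0$. Hence $A^u_s\leq CP^y_\tau$ for $s<\tau$. Taking expectations, summing over the stocks, and using Lemma \ref{decomp}, we get
\begin{align}\label{sumH}
\EE\bigg[\sum_{i=1}^N\big[H(\tilde Z^i_\tau)-H(Z^i_\tau)\big]\bigg]\leq(1+Ct)\sum_{i=1}^N\EE\big[P^{i,y}_\tau\big]\leq(1+Ct)\,\ee^{rt}R_N(y;L).
\end{align}
Every term of the sum on the left is nonnegative. On $\{T_y\leq t\}$, some stock $i$ has $Z^i_\tau\leq S(y)$, so that $H(Z^i_\tau)=0$. For this stock, Lemma \ref{path} gives $\tilde Z^i_\tau\geq u-Kt-D^*_{T_y}$. Keeping only this term in \eqref{sumH} completes the proof. \QED

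We next bound the cost of delay. Until low levels have been explored, a stock slightly above $x^0$ is mismanaged whatever the dm does: he should extract from it if $Y$ is very small, and leave it alone if $Y$ is somewhat larger.

For small $\varepsilon>0$, define $y(\varepsilon)$ by $S(\eta(y(\varepsilon)))=\zeta^0+6\varepsilon$. By Lemma \ref{basic}(iii), $y(\varepsilon)\asymp\varepsilon$. The process
\begin{align*}
W^\varepsilon_t:=\sum_{i=1}^N\int_0^{y(\varepsilon)}\big(P^{i,y}_{t\wedge T_y}+Q^{i,y}_{t\wedge T_y}\big)f(y)\,\dd y
\end{align*}
is nondecreasing in $t$, and Lemma \ref{decomp} gives
\begin{align}\label{Wbound}
\ee^{-rt}\,\EE[W^\varepsilon_t]\leq\int_0^{y(\varepsilon)}R_N(y;L)f(y)\,\dd y\leq R_N(L).
\end{align}
Given $t>0$, let $\delta:=\varepsilon^2\wedge(t/2)$ and $\vartheta_i:=\inf\{s\geq0:\zeta_i+B^i_s\geq\zeta^0+4\varepsilon\}$. Let $E_i(\varepsilon,t)$ be the event that $\vartheta_i\leq t-\delta$ and that the oscillation of $B^i$ on $[\vartheta_i,\vartheta_i+\delta]$ is at most $\varepsilon/2$. These events are independent and do not depend on the control. By the strong Markov property and Brownian scaling,
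\begin{align}\label{PE}
\PP[E_i(\varepsilon,t)]\geq c\,p(\zeta^0+4\varepsilon-\zeta_i,\,t-\delta).
\end{align}
Let $n(\varepsilon,t)$ be the number of $i\leq N$ for which $E_i(\varepsilon,t)$ occurs. By Chebyshev's inequality,
\begin{align}\label{cheb}
\PP\Big[n(\varepsilon,t)<\tfrac12\,\EE[n(\varepsilon,t)]\Big]\leq\frac4{\EE[n(\varepsilon,t)]}.
\end{align}

\begin{lemma}\label{delay}
There is $\varepsilon_0>0$ such that, if $0<2Kt\leq\varepsilon\leq\varepsilon_0$, then, for every control,
\begin{align*}
W^\varepsilon_t\geq c\,\varepsilon^2\delta\,n(\varepsilon,t)\quad\text{on }\{T_{y(\varepsilon)}>t\}.
\end{align*}
\end{lemma}

\Proof Let $u:=\zeta^0+4\varepsilon$, and consider the two subintervals of $[0,y(\varepsilon)]$
\begin{align*}
I_1:=\{y\geq0:S(\eta(y))\leq\zeta^0+\varepsilon\},\qquad I_2:=\{y\geq0:\zeta^0+5\varepsilon\leq S(\eta(y))\leq\zeta^0+6\varepsilon\}.
\end{align*}
As $S\circ\eta$ is Lipschitz on $[0,\overline x]$, each has length at least $c\varepsilon$. By Assumption \ref{A2}, each has prior probability at least $c\varepsilon$ if $\varepsilon_0$ is small.

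Suppose that $T_{y(\varepsilon)}>t$ and that $E_i(\varepsilon,t)$ occurs. If $A^{i,u}_t\geq\varepsilon$, then $P^{i,y}_t\geq c\varepsilon^3$ for all $y\in I_2$, because $\Gamma_y'\geq c\varepsilon^2$ on $[S(y),u]$ by Lemma \ref{basic}(ii). If $A^{i,u}_t<\varepsilon$, then Lemma \ref{path} gives
\begin{align*}
Z^i_s\geq u-\frac\varepsilon2-Kt-\varepsilon\geq\zeta^0+2\varepsilon\quad\text{for all }s\in[\vartheta_i,\vartheta_i+\delta].
\end{align*}
Hence $Q^{i,y}_t\geq c\varepsilon\delta$ for all $y\in I_1$, again by Lemma \ref{basic}(ii). In either case, stock $i$ contributes at least $c\varepsilon^2\delta$ to $W^\varepsilon_t$. \QED

\subsection{Waiting and Sacrificing}

Given a stopping time $\theta\leq1$ and a duration $\nu\in(0,1]$, we define a control $L^{\theta,\nu}$ as follows. Nothing is extracted before $\theta$. If $\theta<T_0$, let $j$ be the index of a lowest stock at time $\theta$. From $\theta$ until $T_0$, stock $j$ is reflected downward at the moving barrier $s\mapsto X^j_\theta\,[1-(s-\theta)/\nu]$, and the other stocks are left alone. This is a one-sided Skorokhod problem with Lipschitz coefficients. The resulting control has no jumps, and $T_0\leq\theta+\nu$.

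\begin{lemma}\label{sacrifice}
For every $y\in[0,\overline y)$,
\begin{align*}
R_N(y;L^{\theta,\nu})\leq\EE\Big[G_y\big(\min_{i\leq N}X^i_\theta\big)\ind_{\theta<T_y}\Big]+\sum_{i=1}^N\EE\bigg[\int_0^{\theta\wedge T_y}\ee^{-rs}q_y(X^i_s)\,\dd s\bigg]+CN\nu.
\end{align*}
\end{lemma}

\Proof We use the equality in Lemma \ref{decomp}. By Lemma \ref{basic}(i), $\CL G_y$ and $\sigma G_y'$ are bounded on $[y,\infty)$. Since $G_y\geq0$, It\^o's formula for $G_y(X^j)$ on $[\theta,T_y]$ shows that $\EE[P^{j,y}_{T_y}]\leq\EE[G_y(X^j_\theta)\ind_{\theta<T_y}]+C\nu$. The other processes $P^{i,y}$ vanish. By Lemma \ref{basic}(i) and \eqref{moments}, the expected increase of each $Q^{i,y}$ after $\theta$ is at most $C\nu$. \QED

Finally, consider stock $i$ in isolation and without extraction. Let $\tau^i_y$ be its hitting time of $y$, and define
\begin{align*}
w_i(t):=\int_0^{\overline y}\EE\bigg[\int_0^{t\wedge\tau^i_y}\ee^{-rs}q_y(X^i_s)\,\dd s\bigg]f(y)\,\dd y,\qquad t\in(0,\infty].
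\end{align*}
The proof of the next lemma is in the Appendix.

\begin{lemma}\label{free}
We have $w_i(t)\leq C(t\wedge1)$. If $a>0$, we also have $w_i(t)\leq Ct^{9/2}\,\ee^{-a^2/2t}$. Moreover, $\PP[\tau^i_0\leq t]\geq c\,p(\zeta_i,t)$ for all $t\leq c$.
\end{lemma}

\section{Optimal Sacrifice}

\subsection{The Limiting Regret}

The \textit{sentinel rule} is the control $L^{*N}:=L^{\theta^*,\nu}$ with $\nu:=N^{-2}$ and
\begin{align*}
\theta^*:=1\wedge\inf\Big\{t\geq0:\max_{i\leq N}X^i_t\geq x^0\Big\}.
\end{align*}
When $0<a<d$, the highest stock reaches $x^0$ at about the time $a^2h/2$. By then, the lowest stock has fallen by the same intrinsic distance $a$, to about the level $z$ defined in \eqref{adz}. We now show that, in the limit, no control does better than sacrificing it there.

\begin{proposition}\label{limit}
Under Assumptions \ref{A1}--\ref{A3}, the following statements hold.
\begin{itemize}
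\item[(i)] For every $N$, $R_N\leq\Phi(\min_{i\leq N}x_i)$.
\item[(ii)] If a sequence of controls $(L^N)$ satisfies $R_N(L^N)=O(N^\gamma)$ for every $\gamma>0$, then
\begin{align*}
\liminf_{N\to\infty}R_N(y;L^N)\geq G_y(z)\quad\text{for every }y\in(0,\overline y).
\end{align*}
\item[(iii)] The sentinel rule satisfies $R_N(y;L^{*N})\to G_y(z)$ for every $y\in(0,\overline y)$, and
\begin{align*}
\lim_{N\to\infty}R_N=\lim_{N\to\infty}R_N(L^{*N})=\Phi(z).
\end{align*}
This limit is positive if and only if $a<d$.
\end{itemize}
\end{proposition}

\Proof For (i), take $\theta=0$ in Lemma \ref{sacrifice}, integrate with respect to $y$, and let $\nu\to0$. We prove (ii) and (iii) in three steps.

\subparagraph{Step 1}

We show that the controls in (ii) discover the tipping point early. Fix $a'>a''>a^+$, and let $t:=a'^2h/2$ and $\varepsilon:=2Kt$. For large $N$, $\delta=\varepsilon^2$, and at least $cN$ stocks satisfy $\zeta^0+4\varepsilon-\zeta_i\leq a''$, where $c$ depends on $a''$. By \eqref{PE} and \eqref{gauss}, $\EE[n(\varepsilon,t)]\geq N^\gamma$ for some $\gamma>0$ and all large $N$. Lemma \ref{delay}, \eqref{Wbound}, and \eqref{cheb} now give
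\begin{align*}
\PP[T_{y(\varepsilon)}>t]\leq4N^{-\gamma}+C\varepsilon^{-4}N^{-\gamma}R_N(L^N)\to0.
\end{align*}
As $y(\varepsilon)\to0$, it follows that
\begin{align}\label{early}
\PP[T_y\leq a'^2h/2]\to1\quad\text{for all }y>0\text{ and }a'>a^+.
\end{align}

\subparagraph{Step 2}

Fix $y\in(0,\overline y)$ and $0<u'<u<d\wedge S(\eta(y))$. Apply Lemma \ref{discovery} with $t=a'^2h/2$. By \eqref{early} and \eqref{fronts},
\begin{align*}
\liminf_{N\to\infty}R_N(y;L^N)\geq\Gamma_y\big(u'\wedge(u-a')\big).
\end{align*}
Let $a'$ decrease to $a^+$, and let $u'$ and $u$ increase to $d\wedge S(\eta(y))$. The bound becomes $\Gamma_y([d\wedge S(\eta(y))]-a^+)$. If $\eta(y)\geq x_-$, this is $G_y(z)$. If $\eta(y)<x_-$, then $x^0<x_+$, so that $a^+=0$ and $z=x_-$. The bound is then $G_y(\eta(y))$, which equals $G_y(z)$ by Lemma \ref{basic}(i). This proves (ii).

\subparagraph{Step 3}

Consider the sentinel rule, and fix $y\in(0,\overline y)$. Before $\theta^*\wedge T_y$, all stocks lie in $(y,x^0)$, where $q_y$ vanishes. Lemma \ref{sacrifice} therefore gives
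\begin{align}\label{sent}
R_N(y;L^{*N})\leq\EE\Big[\Gamma_y\big(\min_{i\leq N}Z^i_{\theta^*}\big)\ind_{\theta^*<T_y}\Big]+\frac CN.
\end{align}
For the same reason, $|Z^i_s-\zeta_i-B^i_s|\leq Ks$ for all $s\leq\theta^*\wedge T_y$. For fixed $t>0$, the event $\{\theta^*\wedge T_y>t\}$ thus requires $B^i_t\leq\zeta^0+Kt$ for all $i\leq N$. Hence $\theta^*\wedge T_y\to0$ in probability.

If $a>0$, choose $b\in(0,a)$; otherwise, let $b:=0$. Set $t':=b^2h/2$. The event $\{\theta^*<t'\wedge T_y\}$ is empty if $b=0$. If $b>0$ and $N$ is large, it requires some $B^i$ to reach $a-Kt'$ before $t'$, so that its probability tends to $0$ by \eqref{fronts}. Let $j$ minimize $\zeta_i+B^i_{t'}$. Then $\zeta_j+B^j_{t'}\leq d-b+o_\PP(1)$ by \eqref{fronts}, and $B^j_{t'+\cdot}-B^j_{t'}$ is a Brownian motion. On $\{t'\leq\theta^*<T_y\}$, we therefore have
\begin{align*}
Z^j_{\theta^*}\leq\zeta_j+B^j_{t'}+(B^j_{\theta^*}-B^j_{t'})+K\theta^*\leq d-b+o_\PP(1).
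\end{align*}
Inserting this in \eqref{sent} and letting $b\to a^+$, we get $\limsup_NR_N(y;L^{*N})\leq G_y(z)$.

By \eqref{sent}, $R_N(y;L^{*N})$ is bounded uniformly in $y$ and $N$. Hence (ii) applies to the sentinel rule, so that $R_N(y;L^{*N})\to G_y(z)$, and $R_N(L^{*N})\to\Phi(z)$ by dominated convergence. Finally, apply (ii) and Fatou's lemma to controls such that $R_N(L^N)\leq R_N+1/N$. This gives $\liminf_NR_N\geq\Phi(z)$. As $z>0$ exactly when $a<d$, the proof is complete. \QED

When all stocks start below $x^0$, the timing of the sentinel rule is forced: every asymptotically optimal policy causes the first tipping at the same time, to first order.

\begin{proposition}\label{timing}
Suppose that $x_+<x^0$. Under any sequence of controls such that $R_N(L^N)\to\Phi(z)$,
\begin{align*}
\sqrt{2\,T_Y\log N}\to\min\{a,\;d-S(Y)\}\quad\text{in probability}.
\end{align*}
Without extraction, the limit is $d-S(Y)$.
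\end{proposition}

\Proof Let $\xi_y:=\sqrt{2T_y\log N}$. Fix $y\in(0,\overline y)$ and $\ell\in(d-S(y),2d)$, and let $t:=\ell^2h/2$. As $\ell<3m$, \eqref{upper} and \eqref{fronts} show that, with probability tending to $1$, no stock reaches $4m$ by time $t\wedge T_0$. They then also show that $\PP[T_y\leq t]\to1$. Thus $\xi_y\leq d-S(y)+o_\PP(1)$ for any controls. Without extraction, the reverse inequality follows from \eqref{fronts} and Lemma \ref{path} with $u=d$.

Now let $R_N(L^N)\to\Phi(z)$. By \eqref{early}, $\xi_y\leq a+o_\PP(1)$. For the lower bound, fix $b\in(0,a\wedge d)$ and $a'>a$. Apply Lemma \ref{discovery} with $u=d<\zeta^0$, $u'=d-b$, and $t=a'^2h/2$. Using \eqref{early}, and \eqref{fronts} with $\ell=b$ and $\ell=a'$, we obtain
\begin{align*}
R_N(y;L^N)\geq\Gamma_y(d-a')+\big[\Gamma_y(d-b)-\Gamma_y(d-a)\big]\,\PP[\xi_y\leq b]-o(1),
\end{align*}
where the error is bounded uniformly in $y$. Integrate against $f$, let $N\to\infty$, and then let $a'\to a$. Since $\Psi(d-a)=\Phi(z)$, this gives
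\begin{align*}
\int_0^{\overline y}\big[\Gamma_y(d-b)-\Gamma_y(d-a)\big]\,\PP[\xi_y\leq b]\,f(y)\,\dd y\to0.
\end{align*}
By Lemma \ref{basic}(ii), the bracket is positive whenever $b<d-S(y)$. Hence $\PP[\xi_Y\leq b<d-S(Y)]\to0$. Applying this to a fine finite grid of values of $b$ proves the lower bound. \QED

The two limits in Proposition \ref{timing} differ exactly when $Y<z$. On this event, a good policy makes a stock tip earlier than noise alone would have.

\subsection{The Price of Caution}

A control is \textit{cautious} if $\int_{[0,T_0]}\ind_{X^i_s<x^0}\,\dd L^i_s=0$ for all $i$. In that case, $A^{i,u}=0$ for all $u\leq\zeta^0$. Let $R^{\mathrm c}_N$ be the infimum of $R_N(L)$ over cautious controls. To obtain the exact powers of $\log N$ when $x_+<x^0$, we strengthen Assumption \ref{A3}.

\begin{Ass}\label{A4}
A positive fraction of the stocks start at $x_-$, and a positive fraction at $x_+$.
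\end{Ass}

For $a>0$, define
\begin{align*}
\kappa:=1-\frac{a^2}{d^2},\qquad\rho_N:=h^4\,\ee^{\kappa\Lambda}=\frac{N^\kappa}{(\log N)^{4+\kappa/2}}.
\end{align*}
In the rest of this section, $N$ is large.

\begin{proposition}\label{caution}
The following statements hold.
\begin{itemize}
\item[(i)] If $x_+<x^0$ and Assumption \ref{A4} holds, then $R^{\mathrm c}_N\asymp\rho_N$.
\item[(ii)] If $x_+>x^0$, then $R^{\mathrm c}_N\asymp N/\log N$.
\end{itemize}
In both cases, this order is attained by extracting nothing until the first stock tips.
\end{proposition}

\Proof We treat the upper bounds first, and then each lower bound.

\subparagraph{Step 1}

Let $L\equiv0$ and $T^{-i}:=\min_{j\neq i}\tau^j_0$. Then $T_y\leq\tau^i_y\wedge T^{-i}$, and $T^{-i}$ is independent of stock $i$. By the equality in Lemma \ref{decomp},
\begin{align}\label{passive}
R_N(0)\leq\sum_{i=1}^N\EE\big[w_i(T^{-i})\big].
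\end{align}
In case (ii), Lemma \ref{free} gives $\PP[\tau^j_0\leq m^2h]\geq c\,p(m,m^2h)=N^{-1/2+o(1)}$. Hence $\PP[T^{-i}>m^2h]\leq\exp(-N^{1/3})$. As $w_i(t)\leq C(t\wedge1)$, it follows that $R_N(0)\leq CNh$.

In case (i), let $s_k:=d^2/[2(\Lambda-k)]$ for integers $0\leq k\leq\Lambda/2$. By Lemma \ref{free}, \eqref{gauss}, and Assumption \ref{A4},
\begin{align*}
\PP[T^{-i}>s_k]\leq\exp(-c\,\ee^k),\qquad Nw_i(s_k)\leq C\rho_N\,\ee^{ka^2/d^2}.
\end{align*}
Splitting \eqref{passive} according to the position of $T^{-i}$ among the $s_k$, we find
\begin{align*}
R_N(0)\leq C\rho_N\bigg[1+\sum_{k\geq0}\ee^{(k+1)a^2/d^2}\exp(-c\,\ee^k)\bigg]+CN\exp(-N^{1/3})\leq C\rho_N.
\end{align*}

\subparagraph{Step 2}

In case (ii), let $u:=d\wedge\zeta^0$ and $t:=u^2h/8$. Fix $\varepsilon\leq\varepsilon_0$ such that $S(y(\varepsilon))\leq u/4$ and $\zeta^0+4\varepsilon<S(x_+)$. By Lemma \ref{path}, every cautious control has $T_{y(\varepsilon)}>t$ on the event $\{D^*_t+Kt<3u/4\}$, whose probability tends to $1$ by \eqref{fronts}. By \eqref{PE}, \eqref{cheb}, and Assumption \ref{A3}, $n(\varepsilon,t)\geq cN$ with probability tending to $1$. Here $\delta=t/2$, so that Lemma \ref{delay} and \eqref{Wbound} give $R^{\mathrm c}_N\geq cNh$.

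\subparagraph{Step 3}

In case (i), let $t:=d^2/(2\Lambda)$ and $\varepsilon:=2Kt$, so that $\delta=\varepsilon^2$. Write $E_i:=E_i(\varepsilon,t)$, and define
\begin{align*}
O_i:=\Big\{\max_{s\leq t}D^i_s<d-S(y(\varepsilon))-(K+1)t\Big\},\qquad O:=\bigcap_{i\leq N}O_i.
\end{align*}
The threshold in $O_i$ differs from $d$ by at most $Ct$. By \eqref{gauss}--\eqref{levy}, $\PP[O_i]\geq1-C/N$, and hence $\PP[O]\geq c$. By Lemma \ref{path}, every control satisfies
\begin{align}\label{safe}
Z^i_s+A^{i,d}_s>S(y(\varepsilon))+t\quad\text{on $O$, for all $i\leq N$ and $s\leq t\wedge T_0$.}
\end{align}

Suppose that $x_i=x_+$. By \eqref{PE}, $\PP[E_i]\geq c\,p(a,t)$. On $E_i\setminus O_i$, the path of $B^i$ on $[0,t]$ reaches $a$ and has a drawdown of at least $d/2$. These two conditions define a closed set of paths. An absolutely continuous path $\varphi$ on $[0,1]$ that starts at $0$ and satisfies them has total variation at least $a+d/2$, so that $\int_0^1\dot\varphi^2\geq(a+d/2)^2$. The upper bound in Schilder's theorem \cite[Theorem 5.2.3]{DZ} thus gives
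\begin{align*}
\limsup_{N\to\infty}\;2t\log\PP[E_i\setminus O_i]\leq-(a+d/2)^2<-a^2.
\end{align*}
Hence $\PP[E_i\setminus O_i]=o(p(a,t))$. By independence of the stocks,
\begin{align}\label{cond}
\PP[E_i\mid O]=\PP[E_i\mid O_i]\geq c\,p(a,t)\geq\frac{c\,\ee^{\kappa\Lambda}}N\quad\text{whenever }x_i=x_+.
\end{align}
For a cautious control, $A^{i,d}=0$, so that $T_{y(\varepsilon)}>t$ on $O$ by \eqref{safe}. Lemma \ref{delay}, \eqref{Wbound}, \eqref{cond}, and Assumption \ref{A4} then yield $R^{\mathrm c}_N\geq c\varepsilon^4\sum_i\PP[E_i\cap O]\geq c\rho_N$. \QED

\subsection{The Rate of Convergence}

We now return to unrestricted controls. When $a\geq d$, extracting below $x^0$ does not improve the order of the regret. When $a<d$, it brings the regret down from a power of $N$ to a constant, which is approached from below.

\begin{proposition}\label{rates}
Suppose that $x_+<x^0$ and that Assumption \ref{A4} holds.
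\begin{itemize}
\item[(i)] If $a\geq d$, then $R_N\asymp\rho_N$. In particular, $R_N\asymp(\log N)^{-4}$ if $a=d$.
\item[(ii)] If $a<d$, then
\begin{align*}
R_N=\Phi(z)-\frac32\,a\,\sigma(z)\,\Phi'(z)\,\frac{\log\log N}{\log N}+O\Big(\frac1{\log N}\Big).
\end{align*}
The same expansion holds for the control $L^{t_0,N^{-2}}$ that sacrifices the lowest stock at the deterministic time $t_0:=a^2/(2\log N-7\log\log N)$.
\end{itemize}
\end{proposition}

\Proof Step 1 proves (i), and Steps 2--4 prove (ii).

\subparagraph{Step 1}

The upper bound in (i) follows from Proposition \ref{caution}. For the lower bound, keep the notation of Step 3 of its proof, and take any control. Let $T:=T_{y(\varepsilon)}$. We claim that $W^\varepsilon_t\geq ch^4$ on $O\cap\bigcup_iE_i$.

If $T>t$, this follows from Lemma \ref{delay}. If $T\leq t$, some stock $i$ has $Z^i_T\leq S(y(\varepsilon))$. The part of $A^{i,d}_T$ extracted above the level $S(y(\varepsilon))$ is $A^{i,d}_T-[S(y(\varepsilon))-Z^i_T]$, which exceeds $t$ by \eqref{safe}. As $d<\zeta^0$, Lemma \ref{basic}(ii) gives $P^{i,y}_T\geq ct$ for all $y\leq y(\varepsilon)$. Thus $W^\varepsilon_t\geq ch^2$, and the claim holds in this case too.

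Conditionally on $O$, the events $E_i$ remain independent. By \eqref{cond}, and because $\kappa\leq0$,
\begin{align*}
\PP\Big[O\cap\bigcup_iE_i\Big]\geq c\,\big[1-\exp(-c\,\ee^{\kappa\Lambda})\big]\geq c\,\ee^{\kappa\Lambda}.
\end{align*}
By \eqref{Wbound}, $R_N\geq c\rho_N$.

\subparagraph{Step 2}

From now on, $0<a<d$. For integers $0\leq k\leq k^*:=\lceil2\lambda\rceil$, set
\begin{align*}
t_k:=\frac{a^2}{2(\Lambda-3\lambda-k)},\qquad\ell_k:=\sqrt{2\Lambda t_k}=a\Big(1-\frac{3\lambda+k}\Lambda\Big)^{-1/2}.
\end{align*}
This agrees with the definition of $t_0$ in the statement. By \eqref{gauss}, uniformly in $k$,
\begin{align}\label{grid}
Np(a,t_k)\asymp h^{-3}\,\ee^k,\qquad Np(\ell_k+v,t_k)\leq C\,\ee^{-cv/h}\quad\text{for all }v\geq0.
\end{align}
Moreover, $a\leq\ell_k\leq\ell_0+Ckh$ and $\ell_0=a+\frac32a\lambda h+o(h)$. The function $\Psi'$ is Lipschitz near $d-a=S(z)$, and $\Psi'(d-a)=\sigma(z)\Phi'(z)$. It therefore suffices to prove that
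\begin{align}\label{goal}
\Psi(d-\ell_0)-Ch\leq R_N\leq R_N(L^{t_0,N^{-2}})\leq\Psi(d-\ell_0)+Ch.
\end{align}

\subparagraph{Step 3}

We prove the upper bound in \eqref{goal}. By Lemma \ref{free} and \eqref{grid}, $\sum_iw_i(t_0)\leq Ch^4Np(a,t_0)\leq Ch$. Lemma \ref{sacrifice} thus gives
\begin{align*}
R_N(L^{t_0,N^{-2}})\leq\EE\Big[\Psi\big(\min_{i\leq N}Z^i_{t_0}\big)\ind_{t_0<T_0}\Big]+Ch.
\end{align*}
By \eqref{upper}, the probability that some stock reaches $4m$ by time $t_0\wedge T_0$ is at most $Np(3m-Kt_0,t_0)$, which is $o(h)$ because $m\geq a$. Outside this event, on $\{t_0<T_0\}$, we have $\min_iZ^i_{t_0}\leq d+Kt_0-B^*$, where $B^*:=\max\{-B^i_{t_0}:i\leq N,\ x_i=x_-\}$. By \eqref{gauss} and Assumption \ref{A4}, for $0\leq v\leq a/2$,
\begin{align*}
\PP[B^*<\ell_0-v]\leq\exp\big(-cNp(\ell_0-v,t_0)\big)\leq\exp\big(-c\,\ee^{cv/h}\big).
\end{align*}
Hence $\EE[(\ell_0-B^*)^+\wedge(a/2)]\leq Ch$. Since $\Psi$ is nondecreasing, bounded, and Lipschitz, the upper bound follows.

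\subparagraph{Step 4}

We prove the lower bound in \eqref{goal}. Take any control $L$. Let $t^*:=t_{k^*}$, $\varepsilon:=2Kt^*$, and $T:=T_{y(\varepsilon)}$. We charge the cost of discovery to the values $y>y(\varepsilon)$ and the cost of delay to the values $y\leq y(\varepsilon)$, so that no loss is counted twice.

For $y>y(\varepsilon)$, we have $T_y\leq T$. Apply Lemma \ref{discovery} with $t=t^*$, $u=d<\zeta^0$, and $u'=d-a/2$, noting that $u'\geq d-\ell_0$. Uniformly in such $y$,
\begin{align*}
R_N(y;L)\geq\EE\big[\Gamma_y\big(d-(\ell_0\vee D^*_T)\big)\ind_{T\leq t^*}\big]-Ch.
\end{align*}
The values $y\leq y(\varepsilon)$ have prior probability at most $Ch$. Integrating and adding \eqref{Wbound}, we obtain
\begin{align}\label{Sigma}
R_N(L)\geq\EE[\Sigma]-Ch,\qquad\text{where}\quad\Sigma:=\Psi\big(d-(\ell_0\vee D^*_T)\big)\ind_{T\leq t^*}+\tfrac12W^\varepsilon_{t^*}\geq0.
\end{align}

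We bound $\Sigma$ pathwise, using two objects that do not depend on the control. The first is
\begin{align*}
\Xi:=\max_{0\leq k\leq k^*}\big(D^*_{t_k}-\ell_k-kh\big)^+.
\end{align*}
By \eqref{levy} and \eqref{grid}, $\EE[\Xi]\leq\sum_kCh\,\ee^{-ck}\leq Ch$. The second is the event $\Omega_1$ that $n(\varepsilon,t_k)\geq\frac12\EE[n(\varepsilon,t_k)]$ for all $k\leq k^*$. By \eqref{PE}, \eqref{grid}, and Assumption \ref{A4}, $\EE[n(\varepsilon,t_k)]\geq ch^{-3}\ee^k$. Hence $\PP[\Omega_1]\geq1-Ch^3$ by \eqref{cheb}. Lemma \ref{delay}, with $\delta=\varepsilon^2\asymp h^2$, gives
\begin{align}\label{Wk}
W^\varepsilon_{t^*}\geq W^\varepsilon_{t_k}\geq ch\,\ee^k\quad\text{on }\Omega_1\cap\{T>t_k\}.
\end{align}

Suppose that $\Omega_1$ occurs. If $T>t^*$, then \eqref{Wk} gives $\Sigma\geq ch\,\ee^{2\lambda}=c\log N$, which exceeds $\sup\Psi$. Otherwise, let $k$ be the smallest index such that $T\leq t_k$. Then $D^*_T\leq\ell_0+Ckh+\Xi$. If $k\geq1$, we also have $T>t_{k-1}$. By \eqref{Wk},
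\begin{align*}
\Sigma\geq\Psi(d-\ell_0)-C\,\Xi+h\big(c\,\ee^{k-1}\ind_{k\geq1}-Ck\big).
\end{align*}
The last parenthesis is bounded below, uniformly in $k$. In all cases, then, $\Sigma\geq\Psi(d-\ell_0)-C\,\Xi-Ch$ on $\Omega_1$. Taking expectations and using \eqref{Sigma} proves \eqref{goal}. \QED

The coefficient $\frac32$ can be read off the proof. A stock that reaches $x^0$ overshoots it by about $h$ for a time of about $h^2$, and this is an error only if $Y$ is of order $h$. Each such stock thus costs about $h^4$. Waiting until their number is multiplied by $\ee$ lowers the smallest stock by about $h$. The two effects balance when about $(\log N)^3$ stocks have reached $x^0$, which by \eqref{grid} happens at time $t_0$.

\section{Concluding Remarks}

With one stock, the policies of \cite{DGMV} use extraction to explore only above $x^0$, and leave the discovery of lower tipping points to chance. With many stocks, whether chance suffices depends on a race between the lowest stock, moving toward $0$, and the highest, moving toward $x^0$. If the highest wins, a policy that sacrifices one stock is asymptotically optimal, and the total cost of ignorance converges to the cost of that sacrifice.

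Apart from Proposition \ref{limit}(i), our main results are asymptotic, and Proposition \ref{rates}(ii) shows that the convergence can be slow. We have not determined the optimal control for fixed $N\geq2$, nor the rate of convergence of $R_N$ when $x_+\geq x^0$. The analysis also relies on independent noises and on tipping being observed at once. Finally, if the stocks had separate owners, the sacrifice would be a public good. Proposition \ref{caution} gives the loss incurred if all owners are cautious. Whether they are cautious in equilibrium is left open.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{basic}.} If $y\geq\overline x$, then $G_y=0$ and $q_y=rU-\mu\geq0$, so that (i) holds. Let $y<\overline x$.

For $b\in[0,\overline x]$, let $v(b,\cdot)$ be the solution to $(\CL-r)v=0$ such that $v(b,b)=\mu(b)/r$ and $v_x(b,b)=1$. It is a linear combination of two fixed $\CC^3$ solutions, with coefficients that are $\CC^1$ in $b$. On $[y,\eta(y)]$, we have $V^y=v(\eta(y),\cdot)$, so that the first three derivatives of $V^y$ are bounded there, uniformly in $y$. As $V^y$ is concave, $\CC^2$, and affine with slope $1$ beyond $\eta(y)$, the claims about $G_y$ in (i) follow. Next, $q_y=0$ on $[y,\eta(y)]$ and
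\begin{align*}
q_y(x)=\int_{\eta(y)}^x[r-\mu'(u)]\,\dd u\quad\text{for }x\geq\eta(y),
\end{align*}
which proves the claims about $q_y$ in (i) and (ii).

Differentiating $(\CL-r)V^y=0$, we see that $g:=G_y'$ satisfies
\begin{align*}
\tfrac12\sigma^2g''+(\mu+\sigma\sigma')g'=(r-\mu')(1+g)\geq c\quad\text{on }[y,\eta(y)],
\end{align*}
with $g=g'=0$ at $\eta(y)$. Let $\pi(x):=\exp(\int_0^x2\mu/\sigma^2)$. Then $(\sigma^2\pi g')'\geq c$. Integrating from $x$ to $\eta(y)$ gives $g'(x)\leq-c\,(\eta(y)-x)$, and a second integration completes the proof of (ii).

As $\eta$ is $\CC^1$ and strictly increasing, (iii) reduces to $\eta'(0)\neq0$. Let $\omega:=V^0-U$. Then $\omega(0)=0$, $\omega'(\overline x)=0$, and $(\CL-r)\omega<0$ on $[0,\overline x)$. Let $\varphi$ solve $(\CL-r)\varphi=0$ with $\varphi(\overline x)=1$ and $\varphi'(\overline x)=0$. Because $(\pi\varphi')'=2r\pi\varphi/\sigma^2$, we have $\varphi\geq1$ on $[0,\overline x]$. The function $\pi(\omega'\varphi-\omega\varphi')$ vanishes at $\overline x$, and its derivative on $[0,\overline x)$ is $2\pi\varphi\,[(\CL-r)\omega]/\sigma^2<0$. It is therefore positive at $0$, which means that $\omega'(0)>0$. Differentiating the identity $v(\eta(y),y)=U(y)$ at $y=0$ gives $v_b(x^0,0)\,\eta'(0)=-\omega'(0)\neq0$. \QED

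\noindent\textbf{Proof of Lemma \ref{free}.} Lemma \ref{decomp} for a single stock gives $w_i(\infty)\leq\sup_yV^y(x_i)\leq C$. For $t\leq1$, Lemma \ref{basic}(i) and \eqref{moments} give $w_i(t)\leq Ct$. This proves the first claim. It also shows that the second claim need only be proved for small $t$.

Let $\Theta$ be the event that $Z^i$ reaches $4m$ by time $t\wedge\tau^i_0$. As $\zeta_i\leq m$, \eqref{upper} gives, for small $t$,
\begin{align*}
\PP[\Theta]\leq p(3m-Kt,t)\leq C\,\ee^{-9m^2/2t}.
\end{align*}
If $\Theta$ fails and $\zeta_i+B^i$ reaches $-Kt$ by time $t$, then $\tau^i_0\leq t$ by \eqref{upper}. Since $d\leq\zeta_i\leq m$, for small $t$ we get
\begin{align*}
\PP[\tau^i_0\leq t]\geq p(\zeta_i+Kt,t)-\PP[\Theta]\geq c\,p(\zeta_i,t),
\end{align*}
which is the third claim.

Finally, let $a>0$, so that $\overline y<x^0<\overline x$. By Lemma \ref{basic}(ii)--(iii) and the boundedness of $f$,
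\begin{align*}
\int_0^{x\wedge\overline y}q_y(x)f(y)\,\dd y\leq C\int_0^\infty(x-x^0-cy)^+\,\dd y\leq C\big[(x-x^0)^+\big]^2.
\end{align*}
Thus $w_i(t)\leq C\,\EE\big[\int_0^{t\wedge\tau^i_0}[(X^i_s-x^0)^+]^2\,\dd s\big]$. By the Cauchy--Schwarz inequality and \eqref{moments}, the event $\Theta$ contributes at most $C\,\PP[\Theta]^{1/2}\leq C\,\ee^{-9a^2/4t}$, which is negligible compared with $t^{9/2}\ee^{-a^2/2t}$. Outside $\Theta$, \eqref{upper} gives $(X^i_s-x^0)^+\leq C(B^i_s-b)^+$, where $b:=a-Kt\geq a/2$ for small $t$. Now
\begin{align*}
\EE\Big[\big[(B^i_s-b)^+\big]^2\Big]\leq\frac{C\,\ee^{-b^2/2s}}{\sqrt s}\int_0^\infty u^2\,\ee^{-bu/s}\,\dd u\leq Cs^{5/2}\,\ee^{-b^2/2s},
\end{align*}
and
\begin{align*}
\int_0^ts^{5/2}\,\ee^{-b^2/2s}\,\dd s\leq t^{9/2}\int_0^ts^{-2}\,\ee^{-b^2/2s}\,\dd s=\frac{2\,t^{9/2}}{b^2}\,\ee^{-b^2/2t}\leq Ct^{9/2}\,\ee^{-a^2/2t}.
\end{align*}
This proves the second claim. \QED

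\end{document}
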